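\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof:} }{\hfill$\blacksquare$\par\medskip}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\conv}{conv}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Ordinal structure of 2-additive capacities\\ on atomless spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which likelihood orders on events are represented by a $k$-additive
capacity, when no acts, utilities or lotteries are available. The order is
assumed throughout to be a weak order on a $\sigma$-algebra which is atomless,
monotonely continuous, and strictly monotone up to null events. For $k=1$,
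Villegas' theorem says that de Finetti's axiom is then necessary and
sufficient. We prove the corresponding theorem for $k=2$: the order is
represented by an at most 2-additive capacity if and only if it satisfies one
axiom involving six comparisons of events. The capacity is unique unless the
order is represented by a probability. Cancellation conditions with five
comparisons do not suffice. For arbitrary $k$, the whole family of cancellation
conditions of order $k$ suffices, with no Archimedean axiom, while its shortest
non-trivial member fails to suffice for every $k\ge2$. We leave open whether
finitely many of these conditions suffice when $k\ge3$.

{\bf Classification code: C65, C71, D81.}
\end{abstract}

\section{Introduction}

Subjective probability rests on a theorem about comparisons of events. De
Finetti \cite{fin31} required that adding the same disjoint event to two events
should not alter their ranking. On finite sets this does not guarantee a
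representation by a probability \cite{kps59}. Savage \cite{sav54} and Villegas
\cite{vil64} showed that it does when events can be divided indefinitely and
the order is suitably continuous. The probability is then unique.

Capacities \cite{cho53}, which replace probabilities in the model of Schmeidler
\cite{sch89}, cannot be measured in this way. An increasing transform of a
capacity induces the same order, so the numerical values have to come from
utilities or lotteries. The $k$-additive capacities of Grabisch \cite{gra97}
lie between these two models. They allow interaction among at most $k$ states,
criteria or individuals, and the case $k=2$ is the one most used in practice.

Miranda, Grabisch and Gil \cite{mgg05} asked what $k$-additivity means for
preferences, and axiomatized the corresponding Choquet integrals of real-valued
acts on a finite set. Outside the symmetric case, their key axioms {\bf A9} and
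{\bf A9(k)} are identities between values of the representing functional. They
point out this drawback, and suggest removing it by asking the decision maker
for intensities of preference. The question we take from their work is whether
$k$-additivity can be recognized, and the capacity measured, from the ranking
of events alone.

On finite sets, ordinal characterizations come from linear programming. They
consist of cancellation conditions of unrestricted length, as in
\cite{kps59,sco64} for probabilities and in Fishburn and LaValle \cite{fila96}
for binary interactions. Mayag, Grabisch and Labreuche \cite{mgl11} give more
explicit conditions for 2-additive capacities when only sets of at most two
criteria are compared. The closest result on a continuous domain is the
characterization of quadratic utility by Chew, Epstein and Segal \cite{ces91}.
It concerns lotteries, so numerical probabilities and their mixtures are given
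from the start. We know of no analogue of the Savage--Villegas theorem for any
$k\ge2$.

We obtain one for $k=2$. All our results concern \emph{regular} orders, that
is, atomless, monotonely continuous weak orders which are strictly monotone up
to null events. In particular, they do not apply to finite sets. Our axiom
{\bf B(6)} considers six events which cover each state of an event $D$ exactly
three times. It says that they cannot dominate, one for one, their six
complements in $D$. We prove that a regular order satisfies this axiom exactly
when it is represented by an at most 2-additive capacity. The capacity is
unique unless the order is that of a probability (Theorem \ref{main}). Thus the
intensities mentioned in \cite{mgg05} are already determined by ordinal data.
No differentiability and no reference measure are assumed.

Section 2 contains the axioms and the results we quote. Section 3 characterizes
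$k$-additive capacities, for every $k$, by infinitely many cancellation
conditions. In Section 4 we extract from the order a family of probabilities,
which will be the normalized gradients of the capacity. We integrate them in
Sections 5 and 6, and reach the main theorem in Section 7. Section 8 shows that
shorter axioms do not suffice, and Section 9 concludes.

\section{Basic concepts and notations}

Let $X$ be a set of states with a $\sigma$-algebra of events. All subsets of
$X$ and all functions on $X$ are understood to be measurable.

\begin{definition}\cite{cho53,gra97}
A {\bf capacity} is a monotone set function $\mu$ with $\mu(\emptyset)=0$ and
$\mu(X)=1$. A set function is {\bf at most $k$-additive} if, for every finite
partition of $X$, its restriction to the unions of cells is a polynomial of
degree at most $k$ in the variables indicating which cells are present.
\end{definition}

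The coefficients of this polynomial, in multilinear form, are the M\"obius
transform. An at most $k$-additive $\mu$ satisfies
\begin{equation}\label{alt}
\sum_{I\subseteq\{0,\ldots,k\}}(-1)^{|I|}\mu\Big(E\cup\bigcup_{i\in I}B_i\Big)=0
\end{equation}
for all disjoint $E,B_0,\ldots,B_k$. This is the identity behind axiom
{\bf A9(k)} of \cite{mgg05}.

Let $\succeq$ be a relation on events, with symmetric part $\sim$ and
asymmetric part $\succ$. A set function $\mu$ {\bf represents} it if
$A\succeq B\Leftrightarrow\mu(A)\ge\mu(B)$. An event $N$ is {\bf null} if
$N\sim\emptyset$. We call $\succeq$ {\bf regular} if it satisfies the following
structural axioms.

\begin{itemize}
\item {\bf E1.} Weak order: $\succeq$ is complete and transitive, and
$X\succ\emptyset$.
\item {\bf E2.} Strict monotonicity: If $A\cap B=\emptyset$, then
$A\cup B\succeq A$, with indifference if and only if $B$ is null.
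\item {\bf E3.} Monotone continuity: If $A_n\uparrow A$ and $B\succeq A_n$ for
all $n$, then $B\succeq A$. If $A_n\downarrow A$ and $A_n\succeq B$ for all
$n$, then $A\succeq B$.
\item {\bf E4.} No atoms: Every non-null event is the union of two disjoint
non-null events.
\end{itemize}

The null events of a regular order form a $\sigma$-ideal and do not affect
comparisons. We write $A_n\to A$ if $1_{A_n}\to1_A$ outside a null event.
Continuity of set functions refers to this convergence. A family of events is
{\bf open} if every sequence converging to one of its members eventually lies
in it.

The axioms on interaction are the following.

\begin{itemize}
\item {\bf C(k,m).} Cancellation: Let $A_1,\ldots,A_m,B_1,\ldots,B_m$ be events
such that every set of at most $k$ states is contained in as many $A_i$ as
$B_i$. If $A_i\succeq B_i$ for all $i$, then $A_i\sim B_i$ for all $i$.
\item {\bf B(m)} ($m$ even). Balance: Let $G$ and $D$ be disjoint, let
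$A_1,\ldots,A_m\subseteq D$ cover each state of $D$ exactly $m/2$ times, and
let $\sigma$ be a permutation of $\{1,\ldots,m\}$. If
\[ G\cup A_i\succeq G\cup(D\setminus A_{\sigma(i)})\quad\mbox{for all }i, \]
then all these comparisons are indifferences.
\end{itemize}

For a welfare reading of {\bf B(6)}, take six programmes which together benefit
each member of a group $D$ three times. The six opposite programmes, which
exchange beneficiaries and non-beneficiaries within $D$, do the same. The
planner may prefer some programmes to their opposites, but may not find one
list better than the other item by item.

It is convenient to code events by signs. A {\bf sign function on $Y$} equals
$\pm1$ on $Y$ and $0$ elsewhere, and we identify an event $A$ with the sign
function $1_A-1_{X\setminus A}$. Let $\Z$ be the set of functions
$z:X\to\{-1,0,1\}$, and put
\[ D(z):=\{z=0\},\qquad \Z_D:=\{z\in\Z\mid z=0\mbox{ on }D\}. \]
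Every pair of events can be written $z+w$, $z-w$, where $z\in\Z$ and $w$ is a
sign function on $D(z)$. In this notation {\bf B(m)} concerns the comparisons
$z+w_i\succeq z-w_{\sigma(i)}$ with $\sum_iw_i=0$.

A polynomial $Q$ of degree at most 2 satisfies
$Q(z+w)-Q(z-w)=2\nabla Q(z)\cdot w$. Hence {\bf B(m)} is a special case of
{\bf C(2,m)}. Also, {\bf B(6)} implies {\bf B(4)}: add $w_5=-w_6$ and let
$\sigma$ exchange 5 and 6.

We use three known results.

\begin{theorem}[Villegas \cite{vil64}]\label{vil}
Let $\succeq$ satisfy {\bf E1}, {\bf E3}, $A\succeq\emptyset$ for all $A$, and
de Finetti's axiom: $A\succeq B\Leftrightarrow A\cup C\succeq B\cup C$ whenever
$C\cap(A\cup B)=\emptyset$. Suppose that every $A\succ\emptyset$ contains some
$B$ with $A\succ B\succ\emptyset$. Then exactly one probability represents
$\succeq$, and it is countably additive.
\end{theorem}

\begin{theorem}[Lyapunov's theorem, in the form of \cite{dww51}]\label{lya}
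Let $\Sigma\subset\R^N$ be finite and $h:X\to\conv\Sigma$. Given finitely many
atomless finite signed measures, there is $h':X\to\Sigma$ with the same
integral as $h$ for each of them.
\end{theorem}

\begin{theorem}[P\'ales {\cite[Theorem 2]{pal12}}]\label{pal}
Let $f$ map a convex subset of a real vector space into a real vector space,
with range not contained in a line. Suppose that $f$ maps each open segment
$]y,y'[$ into $]f(y),f(y')[$, where $]p,p[\;:=\{p\}$. Then $f$ is the quotient
of an affine map by a real affine map which is positive on the domain.
\end{theorem}

\section{Characterization of $k$-additive capacities by cancellation}

From here to the end of Section 7, $\succeq$ is regular. We begin with the
topological consequences of this assumption.

\begin{lemma}\label{top}
\begin{enumerate}
\item[(i)] There is a continuous increasing path $(X_t)_{0\le t\le1}$ from a
null event to $X$, and $\succeq$ has a continuous representation $V$ with
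$V(X_t)=t$.
\item[(ii)] Let $E$ belong to an open family $\mathcal O$, and let $r\ge1$.
There is a finite partition of $X$ such that $\mathcal O$ contains every event
which differs from $E$ only inside $r$ cells.
\end{enumerate}
\end{lemma}

\begin{proof}
Applying {\bf E3} to $\bigcap_{m\ge n}A_m$ and $\bigcup_{m\ge n}A_m$ shows that
the families $\{A\mid A\succ B\}$ and $\{A\mid A\prec B\}$ are open. A disjoint
sequence converges to $\emptyset$, and by {\bf E4} each non-null event contains
a disjoint sequence $(C_n)$ of non-null events. Any non-null event is
$\succ C_n$ for some $n$, and only finitely many disjoint events can be
$\succ C_n$. So disjoint families of non-null events are countable.
Consequently, a non-empty family closed under increasing countable unions has a
member which is maximal up to null events.

Given a non-null $B$, take $A\subseteq B$ maximal with
$B\setminus A\succeq A$; the closure property follows from {\bf E3}. If the
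preference were strict, we could choose a non-null $C\subseteq B\setminus A$
with $A\cup C\prec B\setminus A$, and then a non-null $C'\subseteq C$ with
$A\cup C\prec B\setminus(A\cup C')$. This contradicts maximality. Hence $B$
splits into two indifferent, non-null halves.

Halve $X$ repeatedly. Along a branch of the resulting tree, each cell is
indifferent to its sibling, and these siblings are disjoint. So the
intersection of the branch is null. Let $\tau:X\to[0,1]$ have the address of a
state as its binary expansion, and put $X_t:=\{\tau\le t\}$. The level sets of
$\tau$ are null, so this path is continuous, and it is strictly increasing for
$\succeq$. By connectedness, each $A$ is indifferent to exactly one $X_t$.
Putting $V(A):=t$ proves (i).

If (ii) failed for all the partitions given by the tree, there would be
$E_n\notin\mathcal O$ differing from $E$ only inside $r$ cells of depth $n$.
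Along a subsequence the addresses of these cells converge. Then $E_n\to E$
outside $r$ branches, a contradiction.
\end{proof}

Any events $A,B$ are therefore joined by the continuous path
$(A\setminus X_t)\cup(B\cap X_t)$. The next lemma reduces our task to finding a
weak representation.

\begin{lemma}\label{weak}
Let $\mu$ be an at most $k$-additive set function.
\begin{enumerate}
\item[(i)] If $\mu$ is constant on a non-empty open family, it is constant.
\item[(ii)] If $\mu$ is not constant and $A\succ B\Rightarrow\mu(A)\ge\mu(B)$,
then $\mu$ is continuous and represents $\succeq$. Hence a positive affine
transform of $\mu$ is a capacity representing $\succeq$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply Lemma \ref{top}(ii) to a member $E$ of the family, with $r=k$. Refine
the partition so that $E$ and any given event $F$ are unions of cells. A
polynomial of degree at most $k$ on a discrete cube is determined by its values
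within distance $k$ of a vertex. Thus $\mu(F)=\mu(E)$.

(ii) Let $V(E)=t<1$. In (\ref{alt}), take for $B_0,\ldots,B_k$ later and later
terms of a disjoint sequence of non-null subsets of $X\setminus E$. For
$I\neq\emptyset$, the event in (\ref{alt}) has $V$-value greater than $t$ and
tending to $t$. In the limit we get $\mu(E)=\inf\{\mu(A)\mid V(A)>t\}$.
Removing subsets of $E$ gives likewise $\mu(E)=\sup\{\mu(A)\mid V(A)<t\}$ when
$t>0$. So $\mu=\varphi\circ V$ with $\varphi$ continuous and non-decreasing. By
(i), $\varphi$ is constant on no interval.
\end{proof}

\begin{theorem}\label{allk}
For a regular order and $k\ge1$, the following are equivalent:
\begin{enumerate}
\item {\bf C(k,m)} holds for every $m$.
\item The order is represented by an at most $k$-additive capacity.
\end{enumerate}
\end{theorem}

\begin{proof}
For lists as in {\bf C(k,m)} and an at most $k$-additive $\mu$, we have
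$\sum\mu(A_i)=\sum\mu(B_i)$. So 2 implies 1.

Conversely, fix a finite partition. As in \cite{sco64}, the theorem of the
alternative over the rationals gives either a violation of some {\bf C(k,m)},
or a polynomial of degree at most $k$ representing $\succeq$ on the unions of
cells. Normalize it to be 0 at $\emptyset$ and 1 at $X$; its values are then in
$[0,1]$. A pointwise cluster point along the directed set of finite partitions
satisfies the hypotheses of Lemma \ref{weak}(ii).
\end{proof}

\section{Marginal probabilities}

From now on, a {\bf measure} is a finite, signed, countably additive measure
which vanishes on null events. It is atomless by Lemma \ref{top}(i). We write
$\nu(h):=\int h\,d\nu$, and call {\bf affine} the functions
$y\mapsto c+\nu(y)$. The following facts hold for functions on any event $Y$.

\begin{itemize}
\item {\bf (L1)} Given $|y|\le1$ and finitely many affine functions, some sign
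function gives them the same values as $y$ does. This is Theorem \ref{lya}.
\item {\bf (L2)} If $y$ is simple, $|y|\le1$ and $c+\nu(y)>0$, then $y$ is a
finite convex combination of sign functions $x$ with $c+\nu(x)>0$. Indeed, cut
each level set of $y$ into $N$ parts of equal measure. Put $x=1$ on a uniformly
chosen family of these parts, whose size is a random rounding of $N(1+y)/2$
with that mean. Then $x$ has mean $y$, and $\nu(x)-\nu(y)=O(1/N)$.
\item {\bf (L3)} Two real affine maps on a convex set which have the same sign
everywhere, and take both signs, are positive multiples of each other there.
Indeed, their joint range is convex, so it lies on a line through the origin.
For affine functions on $\{|y|\le1\}$, it suffices by (L1) to compare signs at
sign functions.
\end{itemize}

The hypothesis of the next lemma is a form of the 2-trade robustness of simple
games, and the proof uses the desirability relation from that theory
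\cite{tazw99}.

\begin{lemma}\label{thr}
Let $f$ be a continuous function on the subsets of an event $Y$, taking both
signs. Suppose that, whenever $A,B\subseteq S\subseteq Y$ and
$G,H\subseteq Y\setminus S$, the inequalities
\begin{equation}\label{T}
f(A\cup G)\ge0\ge f(B\cup G),\qquad f(B\cup H)\ge0\ge f(A\cup H)
\end{equation}
force these four values to vanish. Then $\sgn f=\sgn(\nu-c)$ for some measure
$\nu$ and constant $c$.
\end{lemma}

\begin{proof}
Fix $E^+,E^-$ with $f(E^+)>0>f(E^-)$. By Lemma \ref{top}(ii), partition $Y$ so
that these signs survive any change inside three cells.

\emph{Step 1: a local order.} Let $S$ be a union of at most three cells. For
$B\subseteq S$, a path from $E^-\setminus S$ to $E^+\setminus S$ provides
$G_B\subseteq Y\setminus S$ with $f(B\cup G_B)=0$. For $A,B\subseteq S$, write
$A\ge_SB$ if
\[ \sgn f(A\cup G)\ge\sgn f(B\cup G)\quad\mbox{for all }G\subseteq Y\setminus S. \]
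By the hypothesis, this is a weak order, and the comparison of $A$ with $B$ is
given by the sign of $f(A\cup G_B)$, for any choice of $G_B$. Hence its upper
and lower contour sets are closed under limits, and these orders agree when $S$
is enlarged. For $C\subseteq S$ disjoint from $A\cup B$, apply the hypothesis
to $S\setminus C$, with $G_B$ and $C\cup G_{B\cup C}$ as $G$ and $H$ in either
order. This gives de Finetti's axiom for $\ge_S$.

\emph{Step 2: a local measure.} We imitate the Hahn decomposition. Call a set
positive if all its subsets are $\ge_S\emptyset$. Countable unions of positive
sets are positive, so there is a maximal one $P$. Put $N:=S\setminus P$.
Suppose that some $A\subseteq N$ has $A>_S\emptyset$. Remove from $A$ a maximal
disjoint family of sets $<_S\emptyset$, which is countable. The remainder is
positive and $\ge_SA$, hence non-null, contradicting maximality. So all subsets
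of $N$ are $\le_S\emptyset$.

Now rank subsets $A$ of $S$ by the position of $A\triangle N$ in $\ge_S$. This
order satisfies de Finetti's axiom and {\bf E3}, and $\emptyset$ is a least
element. It has no atoms, by continuity along the paths $A\cap X_t$. Unless it
is trivial, Theorem \ref{vil} applies. Therefore $\ge_S$ is represented by a
measure, unique up to a positive factor, and zero if $\ge_S$ is trivial.

\emph{Step 3: gluing.} One can pass from $E^-$ to $E^+$ one cell at a time, so
some cell $Y_1$ has a non-trivial order. For each cell $Y_i$, scale the measure
on $Y_1\cup Y_i$ to agree with a fixed one on $Y_1$. This defines $\nu$ on $Y$.
By uniqueness, $\nu$ represents the order on each $Y_1\cup Y_i\cup Y_j$.

Fix $E$ with $f(E)=0$, and let $F\subseteq Y$. Cut $E\triangle F$ into pieces
along the cells. We move from $E$ to $F$ by switching these pieces, beginning
with those which have no effect on $\nu$. While two pieces have effects of
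opposite signs, switch one of them together with all or part of the other, so
that $\nu$ is unchanged. Each step involves at most two cells, so $f$ stays
zero, and the number of pieces decreases. The pieces left, if any, all have
effects of the sign of $\nu(F)-\nu(E)$. Switching the first gives $f$ this
sign, and the others preserve it. So $c:=\nu(E)$ works.
\end{proof}

In terms of signs, the four events in (\ref{T}) are $a\pm(b+c)$, where $f\ge0$,
and $a\pm(b-c)$, where $f\le0$. Here $a,b,c\in\Z$ have supports which partition
$Y$.

\begin{proposition}\label{marg}
Assume {\bf B(4)}. For each $z\in\Z$ with $D(z)$ non-null, there is a unique
probability measure $\pi_z$ carried by $D(z)$ such that
\begin{equation}\label{pi}
\sgn\big(V(z+w)-V(z-w)\big)=\sgn\pi_z(w)
\end{equation}
for all sign functions $w$ on $D(z)$. Moreover:
\begin{enumerate}
\item[(i)] $\pi_z(B)>0$ for every non-null $B\subseteq D(z)$.
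\item[(ii)] If $u\in\Z$ vanishes outside $D(z)$ and $D:=D(z+u)$ is non-null,
then $\pi_z|_D=\alpha\pi_{z+u}+\beta\pi_{z-u}$ for some $\alpha,\beta>0$.
\item[(iii)] If $z_n\to z$ outside a null event, then
$\pi_{z_n}(h)\to\pi_z(h)$ for every simple $h$.
\end{enumerate}
\end{proposition}

\begin{proof}
The function $f(w):=V(z+w)-V(z-w)$ is continuous and odd, and takes both signs.
If the supports of $a,b,c$ partition $D(z)$, then the sign functions
\begin{equation}\label{cube}
w_1=a+b+c,\quad w_2=a-b-c,\quad w_3=-a+b-c,\quad w_4=-a-b+c
\end{equation}
sum to zero. So {\bf B(4)}, with $\sigma$ the identity, gives the hypothesis of
Lemma \ref{thr}, and $f$ has the sign of an affine function. Take $w$ with
$f(w)=0$. Since also $f(-w)=0$, the constant term vanishes. Switching $w$ on a
non-null subset of $\{w=1\}$ or of $\{w=-1\}$ and using {\bf E2} gives (i). We
normalize, and uniqueness follows from (L3).

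(ii) Write $u=b+c$, with disjoint supports and $\pi_z(b)=\pi_z(c)$. Let $a$ be
a sign function on $D$. Apply {\bf B(4)} to (\ref{cube}), with $\sigma$
exchanging 1 and 2. The four comparisons have the signs of $\pi_{z+u}(a)$,
$\pi_{z-u}(a)$, $-\pi_z(a)$ and $-\pi_z(a)$. By (L1), it follows that the
subspace
\[ \{(\pi_{z+u}(h),\pi_{z-u}(h),-\pi_z(h))\mid h\mbox{ bounded, supported on }D\} \]
of $\R^3$ contains no non-negative vector except 0. By Stiemke's theorem of the
alternative, it is orthogonal to a strictly positive vector.

(iii) If $x$ is a sign function on $X$ and $\pi_z(x)>0$, then $\pi_{z_n}(x)>0$
eventually, by (\ref{pi}) and the continuity of $V$. By (L2), the same holds
for simple functions. Apply this to $\varepsilon\pm(h-\pi_z(h))$.
\end{proof}

We put $\lambda:=\pi_0$. Its null sets are exactly the null events. If the
order has a 2-additive representation, then $\pi_z$ is proportional to the
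marginal contributions at the half-formed coalition $z$, and $\lambda$ is the
Shapley value. It remains to recover the factors of proportionality and to
integrate. The method depends on the following distinction.

\begin{definition}
The order is {\bf planar} if there are measures $\nu_1,\nu_2$ such that
$A\sim B$ whenever $\nu_1(A)=\nu_1(B)$ and $\nu_2(A)=\nu_2(B)$.
\end{definition}

\section{Representation of non-planar orders}

In this section we assume only {\bf B(4)}. For a non-null $D$, let
$\mathcal S(D)$ be the linear span of the measures $\pi_z|_D$, $z\in\Z_D$. It
contains $\lambda|_D$, and restriction maps it into $\mathcal S(D')$ when
$D'\subseteq D$.

\begin{lemma}\label{low}
If $\dim\mathcal S(D)\le2$ for every non-null $D$, then the order is planar.
\end{lemma}

\begin{proof}
By (\ref{pi}), it suffices to find a measure $\nu$ such that each $\pi_z$ is a
linear combination of $\lambda$ and $\nu$ on $D(z)$. We may suppose that some
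$\pi_{z_0}$ is not proportional to $\lambda$ on $D_0:=D(z_0)$.

By Proposition \ref{marg}(iii) and Lemma \ref{top}(ii), there is a finite
partition such that this non-proportionality on $D_0$ persists when $z_0$ is
set to zero on any one cell $S$. Restriction is then a bijection from
$\mathcal S(D_0\cup S)$ onto $\mathcal S(D_0)$. Extending $\pi_{z_0}$ cell by
cell, we get a measure $\nu$ on $X$ with
$\nu|_{D_0\cup S}\in\mathcal S(D_0\cup S)$ for every cell $S$.

Choose $D_n\subseteq D_0$, decreasing to a null event, with $\lambda$ and $\nu$
linearly independent on each $D_n$. For $B$ contained in a cell,
$\mathcal S(D_n\cup B)$ contains the restrictions of $\lambda$ and $\nu$, so it
is spanned by them. Given $z$, put $z_n:=z1_{X\setminus D_n}$. On each set
$D_n\cup(S\cap D(z))$, the measure $\pi_{z_n}$ is a combination of $\lambda$
and $\nu$. The coefficients are determined on $D_n$, so they do not depend on
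$S$. Hence $\pi_{z_n}|_{D(z)}$ lies in the span of $\lambda|_{D(z)}$ and
$\nu|_{D(z)}$, and so does its limit $\pi_z$.
\end{proof}

A {\bf scale} on $\Z_D$ is a positive function $\kappa$ with $\kappa(0)=1$.

\begin{lemma}\label{scale}
Let $D$ be non-null.
\begin{enumerate}
\item[(i)] Let $g\ge0$ and $h$ be simple functions on $D$, with $\lambda(g)>0$
and $\pi_z(h)/\pi_z(g)$ not constant on $\Z_D$. At most one scale makes both
$\kappa(z)\pi_z(g)$ and $\kappa(z)\pi_z(h)$ affine in $z\in\Z_D$.
\item[(ii)] If $\dim\mathcal S(D)\ge3$, there is a scale $\kappa_D$ such that
$\kappa_D(z)\pi_z(h)$ is affine in $z\in\Z_D$ for every simple $h$ on $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Y:=X\setminus D$. Call $h$ \emph{mixed} if $\pi_z(h)$ takes both signs on
$\Z_D$. By Proposition \ref{marg}(ii), it then takes both signs on the sign
functions on $Y$.

(i) Given $z$, choose $t$ strictly between the infimum and the supremum of the
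ratio, and different from its values at $0$ and $z$. Then $h-tg$ is mixed. By
(L3), the affine functions which two scales assign to $h-tg$ are proportional.
They have the same non-zero value at $0$, so they coincide. Hence the scales
agree at $z$.

(ii) \emph{Step 1: signs are affine.} Let $h$ be mixed, and let the supports of
$a,b,c$ partition $Y$. By Proposition \ref{marg}(ii), $\pi_a(h)$ is a positive
combination of the values $\pi_{a\pm(b+c)}(h)$, and also of the values
$\pi_{a\pm(b-c)}(h)$. So Lemma \ref{thr} applies, and gives an affine $\ell_h$
with
\begin{equation}\label{ell}
\sgn\pi_z(h)=\sgn\ell_h(z)
\end{equation}
for sign functions $z$ on $Y$. For any $z\in\Z_D$, (L1) gives a sign function
$u$ on $D(z)\setminus D$ with $\ell_h(z\pm u)=\ell_h(z)$. Hence (\ref{ell})
holds on all of $\Z_D$.

Take simple functions $h_1,\ldots,h_d$ on $D$, with $d\ge2$, such that the
points
\[ \Pi(z):=\big(\pi_z(h_1),\ldots,\pi_z(h_d)\big)/\pi_z(D),\qquad z\in\Z_D, \]
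affinely span $\R^d$. Let $C$ be their closed convex hull, which is compact.
Let $\mathcal H$ be the span of $1_D,h_1,\ldots,h_d$. We identify
$h\in\mathcal H$ with the affine map on $\R^d$ given by
$h(\Pi(z))=\pi_z(h)/\pi_z(D)$. Since $p_0:=\Pi(0)$ belongs to
$]\Pi(z),\Pi(-z)[$ for every $z$, it is interior to $C$. Every non-zero $h$
which vanishes at an interior point of $C$ is mixed.

\emph{Step 2: extension to a convex set.} Let $y$ be simple on $Y$, with
$|y|\le1$. We claim that some point $\tilde\Pi(y)\in C$ satisfies
\begin{equation}\label{ext}
\sgn h(\tilde\Pi(y))=\sgn\ell_h(y)\quad\mbox{for all mixed }h\in\mathcal H.
\end{equation}
By (L1) and compactness, there is $p\in C$ with $h(p)\ge0$ for all mixed $h$
such that $\ell_h(y)\ge0$. Suppose that $\ell_h(y)>0$. By (L2), $y$ is a finite
convex combination of sign functions $x_i$ with $h(\Pi(x_i))>0$. For small
$\varepsilon>0$, the map $h-\varepsilon$ is mixed and positive at every
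$\Pi(x_i)$. So $\ell_{h-\varepsilon}(y)>0$, and $h(p)\ge\varepsilon$. Applying
this to $h$ and $-h$ proves the claim.

Take a simplex in the interior of $C$ which has $p_0$ in its interior. Write
that interior as $\{g_0>0,\ldots,g_d>0\}$ with $g_j\in\mathcal H$. Let
$\mathcal N$ be the set of simple $y$ with $|y|\le1$ and $\ell_{g_j}(y)>0$ for
all $j$. It is convex, it contains all uniformly small simple functions, and
$\tilde\Pi$ maps it into the interior of $C$.

Let $y,y'\in\mathcal N$ and $y''\in\;]y,y'[$ have images $p,p',p''$. By
(\ref{ext}), every $h$ vanishing at $p$ has the same sign at $p'$ and $p''$.
The same holds with $p$ and $p'$ exchanged. So $p''\in\;]p,p'[$. Furthermore,
if $h\ne0$ vanishes at $p_0$, then $\ell_h$ is linear and non-zero, so $h$
takes both signs on $\tilde\Pi(\mathcal N)$. Thus $p_0$ is interior to
$C':=\conv\tilde\Pi(\mathcal N)$.

\emph{Step 3: the scale.} Theorem \ref{pal} gives
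$h(\tilde\Pi(y))=L_h(y)/L_1(y)$ on $\mathcal N$. Here $L_h(y)$ is linear in $h$
and algebraically affine in $y$, and $L_1>0$ on $\mathcal N$. Let $O$ be the
open set of non-zero $h\in\mathcal H$ which vanish at some interior point of
$C'$. For $h\in O$, (L3) shows that $L_h$ is a positive multiple of $\ell_h$ on
$\mathcal N$, hence on all simple functions. Since $O$ spans $\mathcal H$,
every $L_h$ is a constant plus a measure.

Fix $z\in\Z_D$. The linear forms $h\mapsto\pi_z(h)$ and $h\mapsto L_h(z)$ have
the same sign on $O$. The first is non-zero, and it has a zero in $O$, since
some $h\neq0$ vanishes at both $p_0$ and $\Pi(z)$. By (L3) on a ball around
this zero, $L_h(z)=\kappa(z)\pi_z(h)$ for all $h\in\mathcal H$, with
$\kappa(z)>0$. Normalize so that $\kappa(0)=1$.

Finally, fix $h_1,h_2$ as above and let $h$ be any simple function on $D$.
Either $\pi_z(h)$ is a fixed combination of $\pi_z(D),\pi_z(h_1),\pi_z(h_2)$,
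or the construction applies with $h_3=h$. In the second case it gives the same
scale, by (i).
\end{proof}

\begin{proposition}\label{nonplanar}
A regular, non-planar order satisfying {\bf B(4)} is represented by an at most
2-additive capacity.
\end{proposition}

\begin{proof}
\emph{Step 1: a common scale.} By Lemma \ref{low}, there are $D$ and
$z_1,z_2,z_3\in\Z_D$ such that the $\pi_{z_i}$ are independent on $D$. They are
then independent on some finite partition of $D$. Halve its cells repeatedly,
simultaneously for these measures and $\lambda$. This gives sets
$D_n\subseteq D$, decreasing to a null event, on each of which the $\pi_{z_i}$
are independent. By Lemma \ref{scale}, the scales $\kappa_{D_n}$ exist and
extend one another. Call their common extension $\kappa$.

Fix $n$. There is a finite partition such that independence on $D_n$ persists
when the $z_i$ are set to zero on any subset $B$ of a cell. By Lemma
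\ref{scale} again, $\kappa_{D_n\cup B}$ exists and equals $\kappa$ on
$\Z_{D_n\cup B}$. Adding over the cells, we obtain for every event $B$
\begin{equation}\label{grad}
\kappa(z)\pi_z(B)=\lambda(B)+\nu_B(z)
\end{equation}
for $z\in\Z_{D_n\cup B}$, where $\nu_B$ is a measure on
$X\setminus(D_n\cup B)$. These measures are consistent in $n$. Since
(\ref{grad}) is non-negative, their total variation is at most $\lambda(B)$. So
$\nu_B$ extends to $X\setminus B$, with the same bound.

For any $z$ with $D(z)$ non-null, apply (\ref{grad}) to $z1_{X\setminus D_n}$
and let $n\to\infty$. By Proposition \ref{marg}(iii), there is a number
$\kappa(z)\ge0$ such that (\ref{grad}) holds for all $B\subseteq D(z)$.

\emph{Step 2: integration.} For disjoint $A,B$, put $b(A,B):=\nu_B(A)$. This is
additive in each argument. If $u,v$ take values $u_i,v_i$ on the cells $Y_i$ of
a finite partition, put
\[ \beta(u,v):=\sum_{i\ne j}b(Y_i,Y_j)u_iv_j,\qquad
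\alpha(u,v):=\beta(u,v)-\beta(v,u). \]
The skew form $\alpha$ is unchanged when the partition is refined. Define
\[ \mu(A):=\lambda(A)-\tfrac12\big[b(A,X\setminus A)+b(X\setminus A,A)\big]. \]
On each partition, in terms of signs, $\mu(x)$ equals
$\frac12\lambda(x)+\frac14\beta(x,x)$ plus a constant. So $\mu$ is at most
2-additive, with $\mu(\emptyset)=0$ and $\mu(X)=1$. For events $x=z+w$ and
$x'=z-w$, equations (\ref{pi}) and (\ref{grad}) give
\begin{equation}\label{omega}
x\succeq x'\ \Longrightarrow\
0\le\lambda(w)+\beta(z,w)=\mu(x)-\mu(x')-\tfrac14\alpha(x,x').
\end{equation}
By Lemma \ref{weak}, it remains to show that $\alpha=0$.

Note that $B\mapsto\alpha(1_A,1_B)$ is a measure. For $B$ disjoint from $A$ or
contained in $A$, its value is $b(A\setminus B,B)-b(B,A\setminus B)$. If such
sets $B_n$ decrease to $\emptyset$, the first term is bounded by
$\lambda(B_n)$. For $n\ge m$, the second is bounded by
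$|\nu_{A\setminus B_m}(B_n)|+\lambda(B_m)$. So both tend to zero. Hence
$\mathcal M:=\{\alpha(u,\cdot)\mid u\mbox{ simple}\}$ is a space of measures.

\emph{Step 3: transitivity removes $\alpha$.} Let $\emptyset\prec G\prec X$.
Let $W$ be the span of the differences of events indifferent to $G$, and let
$W^\perp$ be the space of measures vanishing on $W$. Adding (\ref{omega})
around a triangle $x\sim x'\sim x''$, in both directions, gives
$\alpha(x-x'',x'-x'')=0$. So $\alpha$ vanishes on $W\times W$.

Let $\rho\in W^\perp$ have density $r$ with respect to $\lambda$. Suppose that
$\{r\ge0\}$ and $\{r<0\}$ are both non-null. Then one of them meets $G$, and
the other meets $X\setminus G$, in non-null sets. Remove from $G$ a small
non-null part of the former, and add enough of the latter to restore
indifference. This changes $\rho$, which is impossible. The same applies to
$-\rho$. So $r$ is almost everywhere positive, almost everywhere negative, or
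zero. In particular $\dim W^\perp\le1$.

Suppose that $\alpha\ne0$, so that $\dim\mathcal M\ge2$. The map
$v\mapsto\alpha(v,\cdot)$ sends $W$ into $W^\perp$. Its kernel has codimension
at most 1 in $W$, and every member of $\mathcal M$ vanishes on that kernel.
Thus $\mathcal M\cap W^\perp$ has codimension at most 1 in $\mathcal M$. It
follows that $\dim\mathcal M=2$, and that $\mathcal M\cap W^\perp$ contains a
measure $\rho$ with positive density.

Let $\rho(E)=\rho(G)$. By continuity, some subset or superset $E'$ of $E$ is
indifferent to $G$. Then $\rho(E')=\rho(E)$, so $E\triangle E'$ is null and
$E\sim G$. Thus an event which agrees with $G$ on $\mathcal M$ is indifferent
to $G$. This also holds when $G$ or its complement is null, because
$\mathcal M$ contains a measure with positive density. So the order is planar,
a contradiction.
\end{proof}

\section{Representation of planar orders}

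Here the normalized gradients lie on a line, and Theorem \ref{pal} gives
nothing. We use instead the idea behind Brunn's classical theorem, that conics
are recognized by the collinearity of the midpoints of their parallel chords.
The geometry of conics also underlies \cite{ces91}. The full strength of
{\bf B(6)} is needed only to cross a straight indifference curve.

\begin{proposition}\label{planar}
A regular, planar order satisfying {\bf B(6)} is represented by an at most
2-additive capacity.
\end{proposition}

\begin{proof}
\emph{Step 1: transfer to the plane.} If $\nu_1(w)=\nu_2(w)=0$, then
$z+w\sim z-w$. By (\ref{pi}) and (L1), each $\pi_z$ is therefore a combination
of $\nu_1,\nu_2$ on $D(z)$. In particular $\lambda$ is in their span. If this
span is a line, $\lambda$ represents the order. Otherwise it has a basis
$\nu,\lambda$ with $\nu(X)=0$.

Put $\Phi(y):=(\nu(y),\lambda(y))$, so that $V=U\circ\Phi$ on events for some
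function $U$. By (L1), the domain of $U$ is the convex set $\Phi(\{|y|\le1\})$.
Let $\Omega$ be its interior.

The function $U$ is continuous on $\Omega$. Indeed, let $p_n\to\Phi(x)\in\Omega$
with $x$ an event. Write $p_n=\Phi((1-t_n)x+t_ny_n)$ with $|y_n|\le1$ and
$t_n\to0$. Applying (L1) to $\nu$, $\lambda$ and $x\,d\lambda$ gives events
$x_n$ with $\Phi(x_n)=p_n$ and $\lambda(x_n\ne x)\to0$. Every subsequence has a
further subsequence converging to $x$, so $V(x_n)\to V(x)$.

Each $p\in\Omega$ is $\Phi(y)$ for some $y$ with $\sup|y|<1$, and $\Phi$ has a
linear right inverse whose values are bounded functions. Apply Theorem
\ref{lya} with
\[ \Sigma=\{(\pm1,0,\ldots,0)\}\cup
\Big\{(0,\epsilon)\ \Big|\ \epsilon\in\{\pm1\}^6,\ \sum\epsilon_i=0\Big\}, \]
whose convex hull is $\{(z,w)\mid|z|+\max|w_i|\le1,\ \sum w_i=0\}$. For $q$
near $p$ and small $v_1,\ldots,v_6\in\R^2$ with sum zero, we obtain $z$ and
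$w_1,\ldots,w_6$ as in {\bf B(6)}, with $\Phi(z)=q$ and $\Phi(w_i)=v_i$. So the
following holds in a neighbourhood of each point of $\Omega$:
\begin{quote}
(B) If $\sum_{i=1}^6v_i=0$ and $U(q+v_i)\ge U(q-v_{\sigma(i)})$ for all $i$,
then all these are equalities.
\end{quote}
Replacing $v_i$ by $-v_i$ gives the same statement with $\le$. Unmentioned
$v_i$ will be zero. In the same way, taking $\Sigma=\{(\pm1,0),(0,1)\}$ and
$h=(y,\varepsilon)$ shows that $p\pm(0,\varepsilon)$ are images of nested
events. Hence $U$ increases strictly in the vertical direction.

Call $z$ \emph{full} if $\nu,\lambda$ are independent on $D(z)$. Then
$q=\Phi(z)\in\Omega$, and the vectors $v=\Phi(w)$, for $w$ a sign function on
$D(z)$, cover a neighbourhood of 0. Write $\pi_z=c_1\nu+c_2\lambda$ on $D(z)$.
By (\ref{pi}), we have $c_2>0$, and the slope $s(q):=-c_1/c_2$ depends only on
$q$. For such $v=(v',v'')$,
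\begin{equation}\label{M}
\sgn\big(U(q+v)-U(q-v)\big)=\sgn\big(v''-s(q)v'\big).
\end{equation}
In the construction above, $z$ is full as soon as two of the $v_i$ are
independent. So $s$ is defined on all of $\Omega$, and (\ref{M}) holds for all
small $v$, locally uniformly in $q$. It follows that $s$ is continuous.

It suffices to find a polynomial $Q$ of degree at most 2 whose partial
derivatives satisfy $Q_2>0$ and
\begin{equation}\label{pde}
Q_1+sQ_2=0
\end{equation}
on $\Omega$. Indeed, $Q\circ\Phi$ then ranks $z+w$ and $z-w$ correctly whenever
$z$ is full. Every pair of events is a limit of such pairs: make the two events
differ on a small set where $\nu,\lambda$ are independent. So Lemma \ref{weak}
applies to $Q\circ\Phi$. If $s$ is constant, a linear $Q$ works. Assume from
now on that it is not.

\emph{Step 2: the level sets of $s$ are chords.} Put $e_t:=(1,t)$. Apply (B)
with $v_1=a+u$, $v_2=a-u$, $v_3=v_4=-a$, where $a=\pm\varepsilon e_{s(q)}$ and
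$\sigma$ exchanges 1 and 2. We find that, for small $u$, if the values
$s(q\pm u)$ are both $\ge s(q)$ or both $\le s(q)$, then both equal $s(q)$.

Consequently, if $s$ attains its maximum or minimum over a segment at an inner
point, it is constant on that segment. Constancy on a segment also propagates
to the whole chord of $\Omega$ containing it. So if $s$ agrees at two points,
it is constant on the chord through them, and $s$ has no local extremum. Hence
$J:=s(\Omega)$ is an open interval. Each level set $\Lambda_t:=\{s=t\}$,
$t\in J$, separates $\Omega$ and is therefore a chord. The sign of $s-t$ is
opposite on its two sides. Call $t$ \emph{tangent} if $\Lambda_t$ is parallel
to $e_t$, and \emph{transversal} otherwise.

Some $t$ is transversal. Otherwise, take nearby points $p,p'$ with $p'$
vertically above $p$. The values $t=s(p)$ and $t'=s(p')$ differ, since no
$\Lambda_t$ is vertical. Both $s-t$ above $\Lambda_t$ and $s-t'$ above
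$\Lambda_{t'}$ have the sign of $t'-t$. With $a=\varepsilon e_t$ and
$b=\varepsilon e_{t'}$, we get $s(p+b)>t>s(p-b)$ and $s(p'+a)<t'<s(p'-a)$. By
(\ref{M}),
\begin{align*}
U(p-a+b)&>U(p+a+b), & U(p+a-b)&>U(p-a-b),\\
U(p'+a+b)&>U(p'+a-b), & U(p'-a-b)&>U(p'-a+b).
\end{align*}
This contradicts (B), with $q=(p+p')/2$, $c=(p'-p)/2$ and the four vectors of
(\ref{cube}).

\emph{Step 3: a quadratic near a transversal chord.} Let $t$ be transversal and
$p\in\Lambda_t$. Take $p_n\to p$ outside $\Lambda_t$, and put $t_n:=s(p_n)$.
The chords $\Lambda_{t_n}$ do not meet $\Lambda_t$, so their directions
converge to that of $\Lambda_t$. Let $R_t$ be the affine reflection which fixes
$\Lambda_t$ and reverses $e_t$. The maps $T_n:=R_{t_n}R_t$ are defined for
large $n$. They have determinant 1, differ from the identity, and tend to it.
By (\ref{M}), $U\circ T_n=U$ on a fixed disc around $p$.

Write $T_n=\mathrm{id}+\varepsilon_nZ_n$, where $Z_n$ is an affine map of
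norm 1. Along a subsequence, $Z_n\to Z\neq0$. The linear part of $Z$ has trace
zero, so $Z=(Q_2,-Q_1)$ for a non-constant polynomial $Q$ of degree at most 2.
For $q$ in the disc, (\ref{M}) shows that $T_nq-q$ is a multiple of
$e_{s((q+T_nq)/2)}$. In the limit, $Z(q)$ is a multiple of $e_{s(q)}$. This is
(\ref{pde}) on the disc. Since $Q_1$ and $Q_2$ are affine, (\ref{pde}) holds on
every chord $\Lambda_{t'}$ which meets the disc.

The functions $Q_1,Q_2$ are linearly independent, since otherwise a non-zero
affine function would vanish on infinitely many of these chords. So the line of
each such $\Lambda_{t'}$ is exactly $\{Q_1+t'Q_2=0\}$. The chords being
disjoint, $\nabla Q$ has no zero in $\Omega$. Moreover, three of the chords
determine $\nabla Q$ up to a factor, because a linear map of a plane with three
eigendirections is scalar.

\emph{Step 4: continuation.} Fix one such $Q$. Let $I\subseteq J$ be the
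largest interval around $t$ on whose chords (\ref{pde}) holds. Suppose that $I$
has an endpoint $t_0\in J$. By continuity $t_0\in I$. If $t_0$ is transversal,
Step 3 and its uniqueness statement extend $I$ beyond $t_0$. So $t_0$ is
tangent.

Then $Q$ is constant on $\Lambda_{t_0}$, so it is a constant plus a product of
two affine functions. These are affine coordinates, since $Q_1,Q_2$ are
independent. Fix $p\in\Lambda_{t_0}$, and recall that $\nabla Q(p)\ne0$. After
an affine change of the values of $Q$, we may choose coordinates $(\xi,\eta)$
such that $Q=\xi\eta$, $p=(1,0)$, $\Lambda_{t_0}\subseteq\{\eta=0\}$, and
(\ref{pde}) holds near $p$ on the side $\eta>0$.

We construct six pairs, tied for $Q$, of which exactly one has its midpoint on
the other side. For small $\delta>0$, put
$(\theta_1,\theta_2,\theta_3,\theta_4):=(-\delta,2,\delta,2+\delta)$, with
indices modulo 4. By the implicit function theorem, the equations
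\[ \frac{\theta_i}{1+\xi_i}+\frac{\theta_{i-1}}{1-\xi_i}=2 \]
have solutions $\xi_i$ which tend to 0 with $\delta$. Put $q:=(1,1)$ and
$v_i:=(\xi_i,\theta_i/(1+\xi_i)-1)$. Then
\[ Q(q+v_i)=\theta_i=Q(q-v_{i+1})\qquad(i\bmod4). \]
Summing gives $\nabla Q(q)\cdot(v_1+\cdots+v_4)=0$. So the two further vectors
$v_5=v_6:=-\frac12(v_1+\cdots+v_4)$ satisfy $Q(q+v_5)=Q(q-v_5)$. These six
pairs are as in (B), with $\sigma$ the cycle $(1\,2\,3\,4)$. The midpoint of
the first pair has $\eta<0$, and the other five midpoints have $\eta>0$. The
points of the first pair are distinct, since $v_1=-v_2$ would give
$\theta_4=\theta_2$.

Fix $\delta$ small, and apply the maps
$(\xi,\eta)\mapsto(r\xi,\varepsilon\eta)$ with $r$ near 1 and $\varepsilon>0$
small. They preserve all these properties and bring the configuration close to
$p$. By (\ref{M}) and (\ref{pde}), the last five pairs are tied for $U$. By
(B), so is the first. It is then tied for both $U$ and $Q$, so (\ref{pde})
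holds at its midpoint. As $r$ and $\varepsilon$ vary, these midpoints fill an
open rectangle in $\{\eta<0\}$ with one side on $\Lambda_{t_0}$. Equation
(\ref{pde}) holds on every chord $\Lambda_{t'}$ meeting this rectangle. This
extends $I$ beyond $t_0$, a contradiction.

Therefore (\ref{pde}) holds on $\Omega$. As $\nabla Q\ne0$ there, $Q_2$ does
not vanish, and we choose the sign of $Q$ to make it positive.
\end{proof}

\section{Characterization of 2-additive capacities}

We can now state the main result.

\begin{theorem}\label{main}
Let $\succeq$ satisfy {\bf E1}, {\bf E2}, {\bf E3} and {\bf E4}. The following
are equivalent:
\begin{enumerate}
\item $\succeq$ satisfies {\bf B(6)}.
\item $\succeq$ satisfies {\bf C(2,6)}.
\item $\succeq$ is represented by an at most 2-additive capacity.
\end{enumerate}
Every such capacity is continuous. It is unique if no probability represents
$\succeq$. If a probability $\lambda$ does, these capacities are exactly
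$\lambda+c\lambda(1-\lambda)$ with $-1\le c\le1$.
\end{theorem}

\begin{proof}
We have seen that $3\Rightarrow2\Rightarrow1$. Propositions \ref{nonplanar} and
\ref{planar} give $1\Rightarrow3$, and Lemma \ref{weak} gives continuity.

Let $\mu$ be as in 3. If a probability $\lambda$ represents $\succeq$, then
$\mu=\varphi\circ\lambda$ with $\varphi$ continuous. By (\ref{alt}), the third
differences of $\varphi$ vanish, so $\varphi(t)=t+ct(1-t)$. This is strictly
increasing exactly when $|c|\le1$, and each such $c$ gives an at most
2-additive capacity.

Suppose now that no probability represents $\succeq$. Since $\mu$ is continuous
and quadratic on each finite partition, there are measures $\gamma_z$ on $D(z)$
with
\[ \mu(z+w)-\mu(z-w)=\gamma_z(w),\qquad
\gamma_z+\gamma_{-z}=2\gamma_0|_{D(z)}. \]
By (L3), $\gamma_z=\kappa(z)\pi_z$ with $\kappa(z)>0$. As $\gamma_0(X)=1$, we
have $\gamma_0=\pi_0=\lambda$. Thus
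\begin{equation}\label{uniq}
\kappa(z)\pi_z+\kappa(-z)\pi_{-z}=2\lambda|_{D(z)}.
\end{equation}
By Lemma \ref{weak}(ii), there are events $x\succ x'$ with
$\lambda(x)<\lambda(x')$. For $z=(x+x')/2$, the measure $\pi_z$ is then not
proportional to $\lambda|_{D(z)}$. So $\pi_z$ and $\pi_{-z}$ are independent,
and (\ref{uniq}) determines $\kappa(z)$ from the order. Hence $\mu(x)-\mu(x')$
is determined by the order. With $x'$ fixed, this holds for an open family of
events $x$. By Lemma \ref{weak}(i), two representing capacities differ by a
constant, which is zero.
\end{proof}

A decision maker who maximizes Choquet expected utility with capacity $v$ ranks
bets on events according to $v$, whatever the utility function. The theorem
therefore separates beliefs from their distortion, using bets with one fixed
pair of prizes.

\begin{corollary}
Let $v$ be a capacity which induces a regular order. Then $v=\varphi\circ\mu$,
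with $\varphi$ strictly increasing on $[0,1]$ and $\mu$ an at most 2-additive
capacity, if and only if this order satisfies {\bf B(6)}. Both $\varphi$ and
$\mu$ are unique unless $v$ is a strictly increasing transform of a
probability.
\end{corollary}

\section{Insufficiency of shorter axioms}

In a violation of {\bf C(k,m)}, an event appearing in both lists can be removed
by transitivity. We may thus suppose that the lists have no common member. They
then form what design theory calls a trade of volume $m$. It is known that
$m\ge2^k$, and that for $m=2^k$ the lists are the even and the odd vertices of
a cube $z\pm a_0\pm\cdots\pm a_k$, where the supports of $z,a_0,\ldots,a_k$
partition $X$ \cite[Lemma 4]{gkkk18}. Moreover, $m\neq5$ when $k=2$
\cite{hwa86}. The last result is stated for blocks of equal size. One reduces
to that case by giving each cell of the generated partition a twin which
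belongs to exactly the other blocks.

So {\bf C(k,$2^k$)} is the shortest non-trivial cancellation condition, and it
is the direct ordinal reading of (\ref{alt}). For $k=1$ it is de Finetti's
axiom. For weak orders, {\bf B(4)}, {\bf C(2,4)} and {\bf C(2,5)} are
equivalent.

In both examples below, $X=[0,1]$ with Lebesgue measure $L$, and the order
depends only on $L(A\cap[0,\frac12])$ and $L(A\cap[\frac12,1])$. If an at most
$j$-additive capacity represents such a regular order, then it is a polynomial
in these two numbers. Indeed, it is continuous by Lemma \ref{weak}, and its
differences of order $j+1$ in each variable vanish by (\ref{alt}).

\begin{theorem}\label{five}
Some regular order satisfies {\bf C(2,5)} and is not represented by an at most
$j$-additive capacity for any $j$.
\end{theorem}

\begin{proof}
Put $\xi:=L(A\cap[0,\frac12])$, $\eta:=L(A)-\frac12$, and
\[ Q^+:=\eta(\xi+100),\qquad Q^-:=\eta(\xi+200). \]
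Rank events by the function $U$ equal to $Q^+$ where $\eta\ge0$ and to $Q^-$
where $\eta<0$. This order is regular. A polynomial $F(\xi,\eta)$ representing
it would satisfy $(\xi+100)F_\xi=\eta F_\eta=(\xi+200)F_\xi$ identically, so it
would be constant.

It remains to verify {\bf B(4)}. For a pair of points $m\pm a$, put
$d^\pm(m,a):=\nabla Q^\pm(m)\cdot a$. Let $d$ be $d^+$ if $\eta(m)\ge0$, and
$d^-$ otherwise. Then $U(m+a)-U(m-a)$ has the sign of $d(m,a)$. This is clear
if $|\eta(a)|\le|\eta(m)|$, and otherwise both have the sign of $\eta(a)$.

Suppose that the pairs $q+v_i$, $q-v_{\sigma(i)}$ come from a violation of
{\bf B(4)}. Write them as $m_i\pm a_i$, so that $a_i=(v_i+v_{\sigma(i)})/2$.
All $d(m_i,a_i)$ are non-negative and one is positive, whereas
\begin{equation}\label{sums}
\sum a_i=0,\qquad\sum d^+(m_i,a_i)=\sum d^-(m_i,a_i)=0.
\end{equation}

Suppose first that all cycles of $\sigma$ are odd, and put
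$H:=\max|\eta(m_i)|$. From $d(m_i,a_i)\ge0$ we get $\eta(a_i)\ge-H/100$. Hence
$|\eta(a_i)|\le3H/100$. Each $v_i$ is an alternating sum of at most three
$a_j$, so $|\eta(m_i)-\eta(q)|\le9H/100$. Thus all $\eta(m_i)$ have the same
sign, contradicting (\ref{sums}).

Otherwise $\sigma$ is a 4-cycle, a double transposition or a transposition. In
the last case the two fixed indices have midpoint $q$, and we replace their
$a_i$ by their mean. This preserves (\ref{sums}) and the conditions on $d$. In
all three cases the four terms now form two couples $d(m,a)$, $d(m',-a)$. We
claim that $d^+(m,a)-d^+(m',a)\ge0$ for each couple, strictly if one of its
terms is positive. This contradicts (\ref{sums}).

The difference equals $d^-(m,a)-d^-(m',a)$, so the claim holds if $m$ and $m'$
are on the same side. By symmetry, suppose that $\eta(m)\ge0>\eta(m')$. If
$\eta(a)\ge0$, the claim follows from $d^+(m',a)\le d^-(m',a)$. If $\eta(a)<0$,
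then $d^+(m,a)\ge0$ forces $\xi(a)>0$, and so $d^+(m',a)<0$.
\end{proof}

\begin{theorem}\label{cubes}
For each $k\ge3$, some regular order satisfies {\bf C(k,$2^k$)} and is not
represented by an at most $j$-additive capacity for any $j$.
\end{theorem}

\begin{proof}
Put $P:=L(A)$ and $N:=1+\varepsilon L([0,\frac12]\setminus A)$, where
$\varepsilon>0$ is small in terms of $k$. Rank events by $U:=P/N$. This order
is regular. A polynomial $F(P,N)$ representing it would satisfy $PF_P+NF_N=0$,
so it would be constant.

Consider a cube of dimension $n=k+1\ge4$ whose even vertices are matched with
weakly worse odd vertices. Its vertices have images
$(P_\emptyset,N_\emptyset)+\sum_{l\in I}(p_l,q_l)$ and values $U_I$. For a face
$\Gamma$, put
\[ G_\Gamma(t):=\sum_{I\in\Gamma,\ U_I>t}(-1)^{|I|}. \]
Call $\Gamma$ \emph{dominated} if $G_\Gamma\ge0$. The \emph{range} of $\Gamma$
is the smallest interval containing its values, and $\Gamma$ is \emph{flat} if
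this is a point. The whole cube is dominated. We must show that its function
$G$ vanishes, since then all the comparisons are ties. This is clear if the
cube is flat or if some $(p_l,q_l)$ is zero. Assume that neither holds.

\emph{A dominated, non-flat face of dimension $d\ge2$ splits into two opposite
dominated facets with disjoint ranges.} To prove this, let the range be
$[\alpha,\beta]$. Replace $P$ by $(P-\alpha N)/(\beta-\alpha)$, so that the
range becomes $[0,1]$. For $j\geq1$,
\[ M_j:=\sum_{I\in\Gamma}(-1)^{|I|}U_I^j=\int_0^1jt^{j-1}G_\Gamma(t)\,dt
\in[0,jM_1]. \]
Write $\prod_l(q_l+p_lT)=\sum_ic_iT^i$, the product being over the directions
of the face. Expressing an iterated difference as an integral gives
\[ M_j=\pm\sum_{i=0}^dc_i\int_{[0,1]^d}\partial_P^i\partial_N^{d-i}(P^jN^{-j}), \]
where $[0,1]^d$ parametrizes the solid face. For $j\le d$, these integrals are
bounded, vanish for $i>j$, and are bounded away from zero for $i=j$. The bounds
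depend only on $k$. Induction on $j$ gives $\sum|c_i|=O(|c_0|+|c_1|)$.

This estimate is unchanged if each $(p_l,q_l)$ is scaled to length 1. After
scaling, $\sum|c_i|$ is bounded below, by compactness. On the other hand,
$|c_0|+|c_1|$ is at most $d+1$ times the second smallest $|q_l|$. So all
directions but at most one have $|p_l|=O(|q_l|)$. Before scaling,
$|q_l|\le\varepsilon$, so $U$ changes by $O(\varepsilon)$ along these
directions. Fixing the remaining direction gives two facets whose ranges have
length $O(\varepsilon)$. Since 0 and 1 are both attained, these ranges are
disjoint. The function $G$ of each facet vanishes outside its range, so both
facets are dominated.

We return to the original coordinates, and call $p_l/q_l$ the slope of
direction $l$. \emph{The range of a dominated face of dimension at least 2
contains the slope of one of its directions.} For a flat face, all its slopes
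equal its value. A non-flat square splits into two dominated edges of the same
direction $l$. Along this direction, $U$ weakly increases on one edge and
weakly decreases on the other. Starting from value $t$, the change of $U$ has
the sign of $p_l-tq_l$. So $p_l-tq_l$ vanishes somewhere in the range. Larger
faces are handled by splitting.

It follows that when a face of dimension at least 3 is split, neither facet is
flat: a flat facet would leave no slope for the other. Repeated splitting of
the cube thus gives $2^{n-2}$ dominated squares with disjoint ranges. Each
range contains the slope of one of the $n-1$ directions left after the first
split. Hence $2^{n-2}\le n-1$, which is false for $n\ge4$.
\end{proof}

\section{Conclusions}

For regular orders, 2-additive capacities have a foundation of the same kind as
subjective probability. One axiom on finitely many comparisons of events gives
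existence, and the same comparisons determine the capacity, apart from the
quadratic distortions of a probability. The cancellation condition needed has
two comparisons for probabilities and exactly six for 2-additive capacities.
Four are enough when the order does not depend on just two measures
(Proposition \ref{nonplanar}).

For $k\ge3$ our answer is incomplete. Theorem \ref{allk} is an ordinal
characterization, but it uses infinitely many conditions, and Theorem
\ref{cubes} shows that the shortest of them is not enough. We have not
determined whether {\bf C(k,m)} suffices for some $m$ depending only on $k$.
Our proof for $k=2$ uses the fact that $\mu(z+w)-\mu(z-w)$ is linear in $w$,
and this fails in higher degree.

\end{document}
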